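# When Hidden Actions Allow Compressed Equilibria: A Classification of Two-Way Monitoring in Two-Agent Dynamic Games with Local States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon stochastic dynamic games in which each of two agents privately observes and controls a local state. Actions are seen only through a fixed monitoring kernel, which produces common and private observations and lets each agent influence what the other observes. The state and action sets have a fixed, sufficiently large size. The local dynamics and the bounded utilities are arbitrary and may vary with time. We determine, for every such kernel, whether equilibria based on compressed information always exist. Over $T$ periods, the worst-case private memory needed by an approximate Bayesian Nash equilibrium is zero, $\Theta(\log T)$ or $T^{1-o(1)}$ bits, and the $2\times2$ submatrices of the kernel decide which. For rational kernels, an approximate equilibrium can be computed in polynomial time in the first two cases, while in the third it is EXP-hard to approximate the value of a zero-sum game. The memory lower bounds allow a regret of $T/100$, strategy-dependent compression, and free access to the whole common history. The third case contains every full-support kernel that is not of product form.

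## 1 Introduction

We study dynamic games in which agents hold private Markovian states and cannot observe each other's actions. When actions are observed, such games are well behaved. The private states are conditionally independent given the common history, so each agent can discard all his private information except his current state.

Ouyang, Tavafoghi and Teneketzis (2023) extend this approach to hidden actions. They define *sufficient private information* and use it to decompose the game over time. The full private history always satisfies their definition, so the approach is useful only when something much smaller does too. They point out that hidden actions can destroy conditional independence. This leaves two questions:

(i) For which kinds of hidden actions can private information be compressed, by their method or by any other?

(ii) For which kinds can an equilibrium be computed efficiently, by a sequential decomposition or otherwise?

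We answer both for two-agent games with local states, in the worst case over local dynamics and utilities, provided each agent can influence what the other observes. The answer depends on a finite test of the monitoring kernel. For example, if an auction announces the winner and the winning bid, no private memory beyond the current state is ever needed. If it announces only the winner, there are games in which every approximate equilibrium needs nearly linear memory.

### 1.1 Related Literature

Equilibria based on compressed information were developed for observed actions by Ouyang et al. (2017) and Vasal et al. (2019). Tang, Subramanian and Teneketzis (2024) prove existence under strategy-independent compression, and ask which strategy-dependent compressions guarantee existence. For kernels of our third type, every recursive compression with that guarantee must keep $T^{1-o(1)}$ bits in some games.

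Liu and Zhang (2023) give quasi-polynomial algorithms under information sharing, observability and strategy-independent beliefs. Their hardness results, like those of Bernstein et al. (2002), use state spaces that grow with the instance. In ours, the kernel is prescribed and only the horizon grows.

Monitoring with a product structure is familiar from Fudenberg, Levine and Maskin (1994), and our first case is essentially known. Our algorithm is a discretized recursion on continuation values in the style of Abreu, Pearce and Stacchetti (1990). Lehrer (1991) showed that monitoring can create correlation between agents.

The lower bounds draw on two further lines of work.

* **Secure computation.** The submatrix that we call a core is the criterion for a two-party functionality to be complete for secure computation against passive adversaries (Kilian 2000; Maji, Prabhakaran and Rosulek 2012). We use secret-shared circuits (Goldreich, Micali and Wigderson 1987), the multiplication method of Beaver (1991), and one-time authentication (Wegman and Carter 1981).
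* **Chains of private signals.** Feige and Shamir (1992) let a finite-state verifier store its tape with two provers. Gensbittel, Pęski and Renault (2022) use a chain of signals that exposes the first false report to show that the space of information structures is not totally bounded. Our stacks follow this idea. In those works a referee or a prior supplies the correlated secrets. Here they must be produced from an arbitrary given kernel by local states of bounded size, each visible to its owner.

### 1.2 Contribution

Our contribution is the classification. Theorem 1 sorts all two-agent kernels with two-way influence into three memory regimes. Theorem 2 shows that the same test separates polynomial time from EXP-hardness. Theorem 3 covers any number of agents who can all influence each other's observations: bounded memory always suffices exactly when the kernel has product form.

### 1.3 Organization

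Section 2 gives the model, and Section 3 the results and the plan of proof. Section 4 proves the upper bounds. Sections 5–7 prove the lower bounds. Section 8 treats more than two agents. Two elementary lemmas are proved in the Appendix.

## 2 Model

### 2.1 System Dynamics

There are two agents, written $i$ and $j$ when distinct, and $T$ periods. All sets are finite. A *monitoring kernel* is a conditional distribution $q(z,y^1,y^2\mid e^1,e^2)$ of a common observation and two private observations, given one *input* from each agent.

Agent $i$ has a local state $X^i_t\in\mathcal X^i$, and the initial states are independent. His action $A^i_t=(E^i_t,F^i_t)$ consists of an input and an unmonitored component $F^i_t\in\mathcal F^i$. The system evolves by

$$
(Z_{t+1},Y^1_{t+1},Y^2_{t+1})\sim q(\cdot\mid E^1_t,E^2_t),\qquad X^i_{t+1}\sim P^i_t(\cdot\mid X^i_t,A^i_t,Y^i_{t+1},Z_{t+1}),
$$

where the two local transitions use independent noise. Once the current observations are included in the system state, this is an instance of the model of Ouyang et al. (2023).

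### 2.2 Information Structure

The common information at $t$ is $C_t=Z_{2:t}$. Agent $i$ knows $H^i_t=(X^i_{1:t},A^i_{1:t-1},Y^i_{2:t},C_t)$. The lower bounds use the following condition.

**Assumption 1** (Two-way influence). For each $i\ne j$ there are two input profiles, differing only in agent $i$'s input, under which $(Y^j,Z)$ has different distributions.

### 2.3 Strategies and Utilities

A strategy $g^i$ selects $A^i_t$ from $H^i_t$ and private randomization. We take strategies to be defined on all formal histories. Agent $i$ receives $\sum_t u^i_t(X^1_t,X^2_t,A^1_t,A^2_t)$, where $|u^i_t|\le1$. Utilities are not observed.

Let $\mathcal G(q,d,T)$ be the set of these games with $|\mathcal X^i|,|\mathcal F^i|\le d$. The transitions and utilities may depend on $t$ and $T$.

**Definition 1** (Private memory). A strategy of agent $i$ *uses $b$ bits* if there are variables $S_t$, each with at most $2^b$ values, such that

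(i) $S_t$ is drawn from a distribution depending only on $(t,S_{t-1},X^i_{t-1},A^i_{t-1},X^i_t,Y^i_t,C_t)$;

(ii) $A^i_t$ is drawn from a distribution depending only on $(t,S_t,X^i_t,C_t)$.

The clock, the current local state and the common history are free. The rules may depend on the game and on the equilibrium, so strategy-dependent compression is included.

### 2.4 Equilibrium Concept

A profile is a *$\delta$-Bayesian Nash equilibrium* ($\delta$-BNE) if no agent can raise his expected total utility by more than $\delta$ with any strategy. Let $b(q,d,T,\varepsilon)$ be the least $b$ such that every game in $\mathcal G(q,d,T)$ has an $\varepsilon T$-BNE in which each strategy uses $b$ bits.

### 2.5 Types of Monitoring and Special Cases

Call $v^i=(e^i,y^i)$ a *view* of agent $i$. For each $z$ define the matrix

$$
M_z(v^1,v^2)=q(z,y^1,y^2\mid e^1,e^2).
$$

**Definition 2.** A *core* is a $2\times2$ submatrix with nonzero determinant and at least three nonzero entries. The kernel is of *type I* if every $M_z$ has rank at most one, of *type III* if some $M_z$ has a core, and of *type II* otherwise.

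When there are no private observations, Assumption 1 is automatic for types II and III. If it failed, every $M_z$ would have identical rows or identical columns.

*1) Separate monitoring.* Observed inputs are of type I. So is any kernel $q^1(z^1\mid e^1)q^2(z^2\mid e^2)$ with $z=(z^1,z^2)$.

*2) Auctions.* Let the inputs be bids from a common set with at least two levels, and let ties go to agent 1. Announcing the winner and the winning bid is of type I. Announcing only the winner is of type III, because $\mathbf 1\{e^1\ge e^2\}$ has a core.

*3) Multiple access.* Let $e^i\in\{0,1\}$. The feedback $Z=e^1+e^2$ (idle, success or collision) is of type II. The feedback $Z=\max(e^1,e^2)$ (idle or busy) is of type III.

*4) A noisy aggregate.* Let $e^i\in\{0,1\}$ and $q(z\mid e)=f_z(e^1+e^2)>0$. If there is no core, then $f_z(1)=\sqrt{f_z(0)f_z(2)}$ for all $z$. Summing over $z$ gives equality in the Cauchy–Schwarz inequality, so the signal is uninformative. Every informative signal of this form is therefore of type III.

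*5) No common observations.* A positive kernel with no common observation and no core has rank one. Neither agent then influences the other's observation. Under Assumption 1, full-support private monitoring is always of type III.

## 3 Objective and Methodology

### 3.1 Objective

Our objective is to prove the next two theorems. In both, $d_0$ is an absolute constant.

**Theorem 1** (Memory). *Let $q$ satisfy Assumption 1. Fix $d\ge d_0$ and $0<\varepsilon\le1/100$, and write $b(T)=b(q,d,T,\varepsilon)$.*

(i) *If $q$ is of type I, then $b(T)=0$.*

(ii) *If $q$ is of type II, then $b(T)=\Theta(\log T)$.*

(iii) *If $q$ is of type III, then $T/(\log T)^c\le b(T)\le O(T)$ for some $c=c(q)$ and all large $T$.*

*The lower bounds hold already for zero-sum games.*

**Theorem 2** (Computation). *Let $q$ be rational and satisfy Assumption 1, and fix $d\ge d_0$. The input is a game in $\mathcal G(q,d,T)$, given by rational tables for each period.*

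(i) *If $q$ is of type I or II, a $\delta$-BNE and its payoffs can be computed in time polynomial in the input length and $1/\delta$.*

(ii) *If $q$ is of type III, approximating the value of a zero-sum game within $T/100$ is EXP-hard.*

Since $\mathrm P\ne\mathrm{EXP}$, part (ii) rules out a polynomial-time algorithm unconditionally. Exponential time suffices, by linear programming on the game tree (Koller and Megiddo 1992).

### 3.2 Methodology

* **Step 1.** Without a core, the local states are independent given what is common knowledge. This gives the upper bounds.
* **Step 2.** With a core, we design local dynamics that multiply two private bits without revealing either one.
* **Step 3.** We use this operation to make the agents store data for the local dynamics. An agent who returns false data is penalized with high probability.
* **Step 4.** We derive the lower bounds.

## 4 Compression without a Core (Step 1)

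**Lemma 1.** *A nonnegative matrix without a core is, up to permutations and zero rows and columns, a direct sum of positive matrices of rank one.*

*Proof.* Consider the bipartite graph of nonzero entries. If three entries of a $2\times2$ submatrix are nonzero, its determinant vanishes, so the fourth is nonzero too. Hence no shortest path has length three, and each component is complete bipartite. All $2\times2$ minors within a component vanish. ∎

**Lemma 2.** *If $q$ is of type I, every game with monitoring $q$ has an exact BNE in which $A^i_t$ depends only on $(X^i_t,C_t)$.*

*Proof.* Write $q(z,y\mid e)=\prod_i\varphi^i_z(e^i,y^i)$. For fixed $C_t$, the probability of a joint history is a product of one factor for each agent. So the distribution of $X^j_t$ given $H^i_t$ depends only on $C_t$ and $g^j$.

Tang et al. (2024, Lemma 1 and Theorem 1) prove the following for a recursively updated compression $K$. Suppose that, against every $K$-based strategy of the others, each agent's belief on the state and on $K^{-i}_t$ depends on his history only through $K^i_t$. Then a $K$-based BNE exists. Apply this to $K^i_t=(X^i_t,C_t)$. ∎

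**Proposition 1.** *Fix $d$ and a kernel $q$ of type I or II. For $0<\delta\le1$, every game in $\mathcal G(q,d,T)$ has a $\delta$-BNE using $O(\log(2T/\delta))$ bits. For rational data, it and its payoffs can be computed in time polynomial in the input length and $1/\delta$.*

*Proof.* Constants may depend on $q$ and $d$. Let $\omega=(z,\text{block of }M_z)$, with blocks as in Lemma 1. Each agent can compute $\omega$ from $z$ and his own view. We may therefore treat $\omega$ as the common observation, and the kernel becomes $\varphi^1_\omega(e^1,y^1)\varphi^2_\omega(e^2,y^2)$.

*Perturbation.* Put $\eta=\delta/(32T^2)$. Mix each $\varphi^i_\omega(e,y)$, with weight $\eta$, with its average over $e$. Mix each local transition and initial distribution, with weight $\eta$, with the uniform distribution. The new kernel is of type I. Under any profile, the distribution of play changes by at most $4\eta T$ in total variation, so payoffs change by at most $\delta/4$. It suffices to find a $\delta/2$-BNE of the perturbed game, in which we now work.

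A *prescription* is a map $\gamma^i$ from local states to distributions over actions. Under it, a belief $\pi^i$ on $X^i_t$ is updated to a vector proportional to $\pi^i\Lambda^i_\omega$, where

$$
\Lambda^i_\omega(x,x')=\sum_{a=(e,f)}\sum_y\gamma^i(a\mid x)\,\varphi^i_\omega(e,y)\,P^i_t(x'\mid x,a,y,z).
$$

These entries lie between $\Omega(\eta^2)$ and $O(1)$. All beliefs have entries at least $\eta/d$.

*Backward recursion.* Put $\rho=\delta/(20T^3)$ and $K=\lceil CT/(\rho\eta^2)\rceil$ for a large constant $C$. A *label* is a tuple $\ell=(\pi^1,\pi^2,V^1,V^2)$ of positive beliefs and functions $V^i:\mathcal X^i\to[-T,T]$, with all entries multiples of $1/K$. Two positive vectors are *close* if their largest coordinate ratio is at most $1+\rho$ times their smallest.

Let $\mathcal W_{T+1}$ consist of the labels with $V=0$. Put $\ell$ in $\mathcal W_t$ if there are prescriptions with entries multiples of $1/K$, and labels $\ell_\omega\in\mathcal W_{t+1}$, such that $\pi^i_\omega$ is close to $\pi^i\Lambda^i_\omega$ and

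$$
\max_aQ^i(x,a)-\rho\ \le\ V^i(x)\ \le\ \sum_a\gamma^i(a\mid x)Q^i(x,a)+\rho \tag{1}
$$

for all $i,\omega,x$. Here $Q^i(x,a)$ is the expectation of $u^i_t+V^i_\omega(X^i_{t+1})$ when $(X^i_t,A^i_t)=(x,a)$, $X^j_t\sim\pi^j$, and agent $j$ uses $\gamma^j$.

There are $(2T/\delta)^{O(1)}$ labels and prescriptions, and $O(1)$ values of $\omega$. Exhaustive search therefore computes all the sets $\mathcal W_t$, with witnesses, in polynomial time.

*The recursion has a solution.* Take the BNE of Lemma 2. Every pair of a common history and a local state has positive probability. So at every common history its beliefs, prescriptions and continuation values satisfy the conditions above with $\rho=0$.

Round them to multiples of $1/K$. This changes coordinate ratios by factors $1+O(1/(K\eta^2))$, and the terms of (1) by $O(T/K)$. For large $C$, backward induction places every rounded label in the corresponding $\mathcal W_t$. In particular, $\mathcal W_1$ contains a label whose beliefs are close to the initial distributions.

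*Every solution gives an equilibrium.* Start from any such label. Both agents play the witnessing prescriptions and move to $\ell_\omega$ after observing $\omega$. The label is their only memory.

Multiplication by a positive matrix does not increase the quotient of the largest and smallest coordinate ratios. Hence, whatever agent $i$ does, his true belief on $X^j_t$ is within $(1+\rho)^T-1\le2\rho T$ of the label's belief in $\ell_1$ norm.

By (1), the conditional expectation of $u^i_t+V^i_\omega(X^i_{t+1})$ is then at most $V^i(X^i_t)+5\rho T^2$. It is at least $V^i(X^i_t)-5\rho T^2$ if he follows the prescription. Summing over $t$ bounds his gain from deviating by $10\rho T^3=\delta/2$.

Payoffs in the original game are computed by a forward recursion on the label and the two local states. ∎

## 5 Private Multiplication from a Core (Step 2)

In Sections 5–7, Assumption 1 holds and $T$ is large.

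### 5.1 Protocols and Their Games

We describe local dynamics as a *protocol*. Agent $i$'s local state contains a bounded number of one-bit registers, called *machine $i$*, and $\mathcal F^i=\{0,1\}$.

In each period the machine prescribes an input. It then updates its registers using $t$, the agent's observations and private coins. At designated times it also reads $F^i_t$; we call this an *entry* by the agent. The schedule is fixed in advance, so loop counters are supplied by $t$ and need no registers. Unused registers are zero, and fixed inputs are prescribed during local computations.

The protocol takes at most $\lfloor T/2\rfloor$ periods and leaves a *score* $W\in[-1,1]$ in machine 1. One further bit $D^i$ of the local state records whether agent $i$ used an input other than the prescribed one. In the last $T'=\lceil T/2\rceil$ periods the states are frozen and

$$
u^1_t=-u^2_t=(W+2D^2-2D^1)/3. \tag{2}
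$$

Earlier utilities are zero. A strategy is *obedient* if it always uses the prescribed input.

**Lemma 3** (Decoder). *Fix $0\le p_0<p_1\le1$. For each $m\ge2$, a procedure with a clock and $O(1)$ registers can read $m^{O(1)}$ independent Bernoulli$(p_a)$ samples and recover $a\in\{0,1\}$ with error at most $2^{-m}$. The number of registers does not depend on $p_0,p_1,m$.*

The proof is in Appendix A. From now on $m=\lceil2\log_2T\rceil$.

A machine *sends* a bit by repeating one of the two inputs of Assumption 1, while the other machine holds its input fixed and runs a decoder. This takes $(\log T)^{O(1)}$ periods. The distribution of the observations generated depends only on the bit.

The *ideal process* differs from the game in two ways. The prescribed inputs are always used, with $D^i=0$, and every decoder returns the bit it is meant to recover. Strategies then matter only through their entries. Let $\Psi(g^1,g^2)$ be the expected score in this process.

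Our protocols call a decoder at most $T$ times. In the ideal process, each call receives samples as in Lemma 3.

**Lemma 4.** *Let $U$ be agent 1's expected total utility, and let $\bar g^1,\bar g^2$ be obedient. For all $g^1,g^2$,*

$$
U(\bar g^1,g^2)\ge\tfrac{T'}3\Psi(\bar g^1,g^2)-2,\qquad U(g^1,\bar g^2)\le\tfrac{T'}3\Psi(g^1,\bar g^2)+2. \tag{3}
$$

*Consequently, every $\varepsilon T$-BNE $g$ satisfies*

$$
\Psi(\bar g^1,g^2)-\Psi(g^1,\bar g^2)\le12\varepsilon+24/T. \tag{4}
$$

*Proof.* Run the game and the ideal process under $(\bar g^1,g^2)$ with the same randomness. The probability that some decoder would err on its samples in the ideal process is at most $T2^{-m}\le1/T$.

Outside this event, the two processes coincide unless agent 2 disobeys. If he does, (2) is at least $1/3$, which is at least one third of the ideal score. This proves the first inequality in (3), and the second is symmetric.

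For an $\varepsilon T$-BNE we have $U(\bar g^1,g^2)-U(g^1,\bar g^2)\le2\varepsilon T$, which gives (4). ∎

### 5.2 Tests

Fix an observation $z^\circ$, views $v^i_0,v^i_1$, and numbers $\lambda^i_0,\lambda^i_1\in(0,1]$. A *test* on bits $a^1,a^2$, held by the two machines, runs as follows.

Machine $i$ prescribes the input in $v^i_{a^i}$. If it sees $z^\circ$ and the private observation in $v^i_{a^i}$, it accepts with probability $\lambda^i_{a^i}$. Otherwise it rejects. Both machines send their decisions, and the test *passes* if both accept.

In the ideal process the test passes with probability

$$
\lambda^1_{a^1}\lambda^2_{a^2}\,M_{z^\circ}(v^1_{a^1},v^2_{a^2}). \tag{5}
$$

When it passes, everything agent $i$ sees is determined by his initial registers and the observations generated while sending "accept". The latter are independent of $(a^1,a^2)$.

### 5.3 Multiplication

Bits are added modulo two.

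**Lemma 5.** *If $q$ is of type III, there is a subroutine AND with $O(1)$ registers and length $(\log T)^{O(1)}$ that takes a bit $\beta^i$ from each machine and returns a share $s^i$ to it. In the ideal process $s^1+s^2=\beta^1\beta^2$, and there is a random variable $R$ with the following properties.*

(a) *The common observations during the subroutine are functions of $R$. Everything agent $i$ sees during it is a function of $R$, $s^i$ and his initial registers.*

(b) *For each $i$, given the entire past of both agents, $R$ has a fixed distribution, and $s^i$ is uniform and independent of $R$.*

*Proof.* Observations generated during local computations are always included in $R$.

*A noisy product of random bits.* Write the core as $(M_{aa'})$. After relabeling, $M_{00},M_{01},M_{10}>0$ and

$$
\theta=\frac{M_{00}M_{11}}{M_{01}M_{10}}<1 .
$$

Choose the weights so that $\lambda^1_0M_{00}=\lambda^1_1M_{10}$ and $\lambda^2_0M_{00}=\lambda^2_1M_{01}$. Then (5) equals a constant $c_0>0$, except at $(1,1)$, where it equals $c_0\theta$.

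Machine $i$ draws a uniform pair of bits $(\alpha^i,r^i)$. Put $\nu=r^1+r^2+\alpha^1\alpha^2$. For each of the eight quadruples with $\nu=1$, run a test in which $a^i$ indicates whether machine $i$'s pair equals its half of that quadruple. Given the pairs, all eight tests pass with probability $c_0^8$ if $\nu=0$, and $c_0^8\theta$ if $\nu=1$. If any test fails, both machines replace their pairs by fresh uniform ones.

Let $R$ contain the final value of $\nu$ and whether all tests passed. If they did, add the observations generated while sending the decisions. If they did not, add everything drawn and observed before the replacement.

In both cases the conditional probability of a final quadruple depends only on its value of $\nu$. Hence $(\alpha^1,\alpha^2,r^1)$ is uniform and independent of $R$. Also $p:=\mathbb P(\nu=0)>1/2$, because the conditional probability of $\nu=0$ is $1/(1+\theta)$ after success and $1/2$ after failure.

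*A noisy product of the given bits.* Machine $i$ sends $\zeta^i=\alpha^i+\beta^i$. The machines set

$$
s^1=r^1+\alpha^1\zeta^2+\zeta^1\zeta^2,\qquad s^2=r^2+\alpha^2\zeta^1 .
$$

Then $s^1+s^2=\beta^1\beta^2+\nu$. For fixed inputs, the map $(\alpha^1,\alpha^2,r^1)\mapsto(\zeta^1,\zeta^2,s^1)$ is a bijection. Moreover, $(\alpha^i,r^i)$ is determined by $(\zeta^1,\zeta^2,\beta^i,s^i)$. So (a) and (b) hold once $\zeta^1,\zeta^2$ and the observations generated in sending them are added to $R$.

*Removing the noise.* Run the construction so far once, and keep its shares $s^i_0$, whose noise is $\nu_0$. Run it again for $l=1,\dots,m^{O(1)}$ with the same inputs. After run $l$, machine $i$ sends $s^i_0+s^i_l$.

The sum of these two messages is $\nu_0+\nu_l$. Given $\nu_0$, these sums are independent, and each equals $\nu_0$ with probability $p$. Machine 2 feeds them to a decoder to recover $\nu_0$, which it adds to $s^2_0$. Machine 1 outputs $s^1_0$.

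Let $R$ consist of the variables $R$ of all runs, the bits $s^1_0+s^1_l$, and the observations generated in sending the new messages. Machine 2's messages and $\nu_0$ are functions of this $R$. The $s^1_l$ are independent uniform bits, so $R$ has a fixed distribution and $s^1_0$ is uniform and independent of it. The same holds for machine 2's output $s^1_0+\beta^1\beta^2$. This proves (b).

Each machine's intermediate shares are determined by $R$ and its output. This proves (a). ∎

## 6 Making the Agents Store Data (Step 3)

Let $q$ be of type III, and let $\mathbb F$ be the field with 16 elements. For $\xi\in\mathbb F$, $\kappa=(\kappa_1,\kappa_2)\in\mathbb F^2$ and a bit $w$, put

$$
h(\xi;\kappa,w)=\xi\kappa_1+\xi^2\kappa_2+\xi^3w .
$$

We implement a stack whose cells hold one private bit of each machine. Machine $i$ keeps only a *key* $\kappa^i\in\mathbb F^2$, initially zero.

**PUSH$(w^1,w^2)$.** The following is done for both orderings $(i,j)$. Machine $j$ draws $\xi^j$ uniformly from $\mathbb F$. For each $\xi\in\mathbb F$ and each of the four binary coordinates of $\mathbb F$, the machines apply AND to $\mathbf 1\{\xi^j=\xi\}$ and that coordinate of $h(\xi;\kappa^i,w^i)$. Summing the shares over $\xi$ gives machine $j$ an element $r^j$ and machine $i$ a *tag* $\tau^i$, with

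$$
\tau^i=r^j+h(\xi^j;\kappa^i,w^i). \tag{6}
$$

After both orderings, machine $i$ erases the *receipt* $(\kappa^i,w^i,\tau^i)$ and takes $(\xi^i,r^i)$ as its new key. Agent $i$ has seen the receipt.

**POP.** Each agent enters a triple $(\hat\kappa^i,\hat w^i,\hat\tau^i)$. Then both machines send their current keys. Machine $i$ checks (6) for its agent's triple and sends the verdict. It takes $\hat\kappa^i$ as its key and $\hat w^i$ as the popped bit.

Both operations use $O(1)$ registers and $(\log T)^{O(1)}$ periods. We use at most two stacks, each with its own keys, and never pop an empty stack.

The rest of the protocol is the *main program*. It does not read keys or tags, and it produces a score in $[-1/2,1/2]$. This score is overridden at the first POP where a check fails. It becomes $-1$ if only agent 1's check fails, $+1$ if only agent 2's fails, and $0$ if both fail.

A strategy is *honest* if it is obedient, enters at each POP the receipt of the matching PUSH, and bases its other entries only on main-program values and private randomization.

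For the analysis, define the *exact process*. It is the ideal process with every POP entry replaced by the true receipt as soon as it has been made. In it all checks pass. The ideal and exact processes agree up to and including the first false entry.

**Lemma 6.** *Let agent $j$ be honest and agent $i$ arbitrary. Let $L$ be the event that agent $i$ makes a false entry at some POP. Write $W^1=W$ and $W^2=-W$. Then*

$$
\mathbb E_{\rm ideal}[W^j]\ \ge\ \mathbb E_{\rm exact}[W^j\mathbf 1_{L^c}]+\tfrac58\,\mathbb P(L)\ \ge\ \mathbb E_{\rm exact}[W^j].
$$

*Proof.* By Lemma 5, the exact process can be generated from the following independent variables, which we call *primitives*:

* the agents' private randomization and the coins of the main program;
* the elements $\xi^1,\xi^2$ of each PUSH;
* the pair $(R,s^i)$ of each AND call;
* the noise that generates observations in all other periods.

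In each AND call, machine $j$'s share is then $s^i+\beta^1\beta^2$.

Fix a PUSH. Machine $i$'s tag and new key are functions of $\xi^i$ and its own shares. Machine $j$'s new key is

$$
\big(\xi^j,\ \tau^i+h(\xi^j;\kappa^i,w^i)\big). \tag{7}
$$

Vary $\xi^j$ with the other primitives fixed. Until the key (7) is sent, the only quantities affected are that key and machine $j$'s internal values in PUSH operations, including its later tags. Its later keys are unaffected, by (7).

None of the affected quantities is read by the main program. Tags are never sent, all verdicts are "pass", and what agent $i$ sees in an AND call is given by Lemma 5(a). Thus $\xi^j$ is independent of agent $i$'s history, up to and including his entry at the matching POP.

Now condition on a history of agent $i$ that ends with his first false entry. Both current keys are true, so agent $j$'s check passes. Agent $i$'s check passes only if

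$$
\hat\tau^i+\tau^i=h(\xi^j;\hat\kappa^i+\kappa^i,\hat w^i+w^i).
$$

This is a nontrivial polynomial equation of degree at most three in the uniform variable $\xi^j$, so it holds with probability at most $3/16$. The conditional expectation of $W^j$ in the ideal process is therefore at least $13/16-3/16=5/8$.

This gives the first inequality. The second holds because $W^j\le1/2$ in the exact process. ∎

## 7 The Lower Bounds (Step 4)

Let $d_0$ bound the number of local states in the three protocols of this section. The kernel affects their schedules and transition probabilities, but not their number of registers.

### 7.1 Memory under Type III

**Proposition 2.** *If $q$ is of type III, there is a zero-sum game in $\mathcal G(q,d_0,T)$ in which each strategy of every $(T/100)$-BNE needs at least $T/(\log T)^{O(1)}$ bits.*

*Proof.* The main program pushes $n$ pairs of independent uniform bits $(w^1_l,w^2_l)$, pops them all, and returns the score $0$. It fits in $\lfloor T/2\rfloor$ periods for some $n\ge T/(\log T)^{O(1)}$.

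Let agent $j$ be honest and let agent $i$ use $b$ bits. Work in the exact process, and let $t_0$ be the period in which the first POP begins. Let $\Xi$ consist of $C_{t_0}$, all keys of both machines, agent $i$'s private randomization, and the observation noise from $t_0$ on.

Apply Lemma 5(b) to each AND call, taking the share of the machine whose key is being created. It shows that the keys and $C_{t_0}$ have the same joint distribution for all values of the pushed bits. So $w^i_{1:n}$ is uniform and independent of $\Xi$.

At $t_0$, machine $i$ holds only its key. Afterwards, as long as all entries are true, the only messages are keys and "pass" verdicts. Consider two realizations with the same $\Xi$, the same memory $S_{t_0}$, and no false entry. By induction on time, agent $i$ has the same observations and makes the same entries in both. They therefore have the same $w^i_{1:n}$.

Given $\Xi$, at most $2^b$ strings are thus compatible with $L^c$, and $\mathbb P(L^c)\le2^{b-n}$.

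Let $\bar g^1,\bar g^2$ be honest. By Lemma 6, $\Psi(\bar g^1,g^2)\ge0\ge\Psi(g^1,\bar g^2)$ for every $g$. If either strategy of $g$ uses at most $n-1$ bits, the corresponding inequality has slack at least $5/16$. This contradicts (4) for $\varepsilon=1/100$ and large $T$. ∎

**Remark.** Sufficient private information supports an exact BNE, by Lemma 1 of Ouyang et al. (2023) and the existence theorem quoted in Lemma 2. In this game, every choice of it must therefore take $2^{T^{1-o(1)}}$ values at some time.

### 7.2 Memory under Type II

We use a lower bound for the coin problem due to Braverman, Garg and Zamir (2021), at bias $n^{-2/5}$:

> There is $c_1>0$ such that, for large $n$, a read-once branching program that distinguishes $n$ independent Bernoulli$(\frac12+n^{-2/5})$ bits from $n$ independent Bernoulli$(\frac12-n^{-2/5})$ bits, with error at most $1/3$ under each, has width at least $n^{c_1}$.

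**Proposition 3.** *If $q$ is of type II, there is a zero-sum game in $\mathcal G(q,d_0,T)$ in which agent 2 needs $\Omega(\log T)$ bits in every $(T/100)$-BNE.*

*Proof.* By Lemma 1, some $M_z$ has a diagonal $2\times2$ submatrix with positive diagonal. By (5), there is then a test that passes with probability $c_0\mathbf 1\{a^1=a^2\}$, for some $c_0>0$.

Machine 1 draws a uniform sign $\sigma$, and the machines run $n\ge T/(\log T)^{O(1)}$ rounds. In round $l$, machine 1 draws a coin $w_l$ with mean $\frac12+\sigma n^{-2/5}$. The machines draw uniform bits $a^1,a^2$ and test them. If the test passes, machine 1 sends $w_l+a^1$, from which agent 2 learns $w_l$. Otherwise it sends $0$. Machine 2 then clears its registers.

At the end, agent 2 enters a guess of $\sigma$, which is sent to machine 1. The score is $1$ if the guess is wrong and $0$ otherwise.

Let $\bar g^1$ be obedient. Let $\bar g^2$ be obedient and guess by the majority of the coins received. Each coin is received independently with probability $c_0/2$, so $\Psi(g^1,\bar g^2)=o(1)$ for every $g^1$.

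Now let $g^2$ use $b$ bits. Define $R_l$ to contain the outcome of the test in round $l$, the bit sent after it, and all observations generated while sending or computing locally. If the test failed, add all its draws and observations.

In the ideal process $R_{1:n}$ is independent of $(\sigma,w_{1:n})$, because $a^1$ is uniform given that the test passes. The common observations in these rounds are functions of $R_{1:n}$. Everything agent 2 sees in round $l$ is a function of $(R_l,w_l)$.

Fixing $R_{1:n}$, the remaining observation noise and his randomization turns $g^2$ into a read-once branching program of width $2^b$. If $\Psi(\bar g^1,g^2)<1/6$, some such program has error below $1/3$ under each sign, so $2^b\ge n^{c_1}$. By (4), every $(T/100)$-BNE has $\Psi(\bar g^1,g^2)\le0.12+o(1)<1/6$. ∎

*Proof of Theorem 1.* Part (i) is Lemma 2. Part (ii) follows from Propositions 1 and 3. In part (iii), Proposition 2 gives the lower bound. For the upper bound, take any BNE and store the whole private history. ∎

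### 7.3 Computation under Type III

We use the following theorem of Feige and Kilian (1997):

> For every language in EXP there is a probabilistic polynomial-time referee who exchanges private messages with two players and names a winner. On inputs in the language, player 1 has a strategy that wins with probability at least $2/3$ against every opponent. On the other inputs, player 2 has such a strategy.

*Proof of Theorem 2.* Part (i) is Proposition 1. For part (ii), fix a language in EXP and an input. After padding messages to a fixed schedule, write the referee as a polynomial-size circuit. It has XOR, NOT and AND gates, random bits, and wires read from or delivered to the players.

The main program represents each wire as the sum of two shares, one for each machine. It keeps the shares on a tape formed by two stacks. The head follows a schedule determined by the circuit, so polynomially many stack operations suffice. The circuit is evaluated as follows.

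* XOR and NOT are computed locally.
* For a random bit, each machine draws a uniform share.
* The product $(a^1+a^2)(b^1+b^2)$ uses two local products and two calls to AND.
* A bit read from player $i$ is entered by agent $i$ as his share, and the other share is $0$.
* To deliver a wire to player $i$, machine $j$ sends its share.

After the last move, the referee's decision is delivered to machine 1. The score is $1/2$ if player 1 wins and $-1/2$ otherwise. A polynomial horizon $T$ accommodates this protocol, and its tables can be written in polynomial time.

Let $j$ be the player who has the winning strategy. Let agent $j$ be honest and follow that strategy, and let agent $i$ be arbitrary.

Consider the exact process, with the primitives of Lemma 6. For each random bit of the referee, replace the primitive "machine $j$'s share" by the bit itself. The primitives remain independent. Let $\Sigma$ consist of all of them except the referee's bits and agent $j$'s randomization.

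By induction over the circuit, all of machine $i$'s shares are functions of $\Sigma$ and agent $i$'s own moves. By (7), so are all keys. The only other data sent to him are "pass" verdicts and machine $j$'s shares of wires delivered to player $i$. Each such share is the value of the wire plus his own share.

With Lemma 5(a), it follows that everything agent $i$ sees is a function of $\Sigma$ and the messages delivered to player $i$ so far. He is therefore playing a randomized strategy of the refereed game, with seed $\Sigma$. Hence

$$
\mathbb E_{\rm exact}[W^j]\ge\tfrac23\cdot\tfrac12-\tfrac13\cdot\tfrac12=\tfrac16 .
$$

By Lemma 6 and (3), agent $j$ can guarantee himself $T/36-2$. So the value is at least $T/36-2$ on inputs in the language, and at most $-T/36+2$ on the others. For large $T$, an approximation within $T/100$ decides the language. ∎

## 8 The Case with More Than Two Agents

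The model extends directly to $N$ agents, and $M_z$ becomes a tensor indexed by their views. Say that $q$ has *product form* if $q(z,y\mid e)=\prod_i\varphi^i_z(e^i,y^i)$.

**Theorem 3.** *Let $q$ satisfy Assumption 1 for all ordered pairs of agents. Fix $0<\varepsilon\le1/(100(N-1))$ and $d\ge d_0(q)$. If $q$ has product form, then $b(T)=0$. Otherwise $b(T)=\Omega(\log T)$, and if in addition $q$ has full support, then $b(T)\ge T/(\log T)^{O(1)}$.*

*Proof.* For product form, the proof of Lemma 2 applies unchanged.

Otherwise, Lemma 7 in Appendix B gives an observation $z$, two agents (say 1 and 2), and weights $\lambda^k(v^k)\in(0,1]$ such that

$$
M(v^1,v^2)=\sum_{v^3,\dots,v^N}M_z(v^1,\dots,v^N)\prod_{k\ge3}\lambda^k(v^k)
$$

has rank at least two. By Lemma 1, $M$ has a core or a diagonal $2\times2$ submatrix with positive diagonal. If $q$ has full support, $M$ has a core.

Use the protocol of Proposition 2 or 3 accordingly, with agents $k\ge3$ as helpers. In a test, machine $k$ prescribes a uniform input, accepts with probability $\lambda^k(v^k)$, and sends its decision to machines 1 and 2. The test passes if all machines accept. At other times, the helpers prescribe the fixed inputs needed for sending.

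Then (5) holds for a positive multiple of $M$. When a test passes, what agents 1 and 2 see does not depend on the helpers' views. The analysis of the ideal process is therefore unchanged.

In the last $T'$ periods, a helper receives $-1$ if he disobeyed and $0$ otherwise. Agents 1 and 2 both receive $1$ if some helper disobeyed, and receive (2) otherwise. The guarantees (3) thus hold for each of them, in terms of his own utility, whatever the helpers do.

In an $\varepsilon T$-BNE, each helper disobeys with probability at most $2\varepsilon$. So the payoffs of agents 1 and 2 sum to at most $4(N-2)\varepsilon T'$. Adding their two deviation inequalities gives (4) with $12(N-1)\varepsilon$ in place of $12\varepsilon$. The proofs of Propositions 2 and 3 now apply. ∎

## 9 Conclusion

For two agents with local states and two-way influence, one feature of the monitoring kernel determines whether compressed equilibria are guaranteed. Without a core, a backward recursion on beliefs and continuation values always yields an approximate equilibrium with logarithmic memory, in polynomial time. With a core, some games with bounded state and action sets need nearly linear memory, and no polynomial-time method solves the class. Positive results for such kernels must restrict the local dynamics or the utilities.

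Our lower bounds use dynamics and utilities that depend on time and on the horizon, so they do not settle the time-invariant case. Also open are the polylogarithmic gap in Theorem 1(iii), kernels that violate Assumption 1, and the exact growth of memory for three or more agents without full support.

## Appendix

### A. Proof of Lemma 3

We use AND–OR amplification, in the manner of Valiant (1984). Read $B=\lceil p_1^{-k}\ln(2m)\rceil$ blocks of $k$ samples, and output $1$ if some block consists entirely of ones.

If $a=1$, the error is at most $\exp(-Bp_1^k)\le1/(2m)$. If $a=0$, it is at most $Bp_0^k\le(1+\ln(2m))(p_0/p_1)^k$, which is at most $1/(2m)$ for some $k=O(\log m)$. This uses $m^{O(1)}$ samples.

The conjunction of $m$ independent copies has error at most $1/2$ if $a=1$, and at most $(2m)^{-m}$ if $a=0$. The disjunction of $m$ such conjunctions has errors at most $2^{-m}$ and $m(2m)^{-m}\le2^{-m}$, respectively.

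The result is a read-once formula of depth four. Given the clock, it is evaluated with one register for each level. ∎

### B. Contractions of a Tensor

**Lemma 7.** *Let $M$ be a nonzero nonnegative tensor. Suppose that contracting all but two of its indices with positive vectors always gives a matrix of rank one. Then $M$ is a product of nonnegative vectors.*

*Proof.* The function $\Phi(\lambda)=\sum_vM(v)\prod_i\lambda^i(v^i)$ is positive on positive vectors. By hypothesis, when the other vectors are fixed, $\Phi$ is a function of $\lambda^i$ times a function of $\lambda^j$.

So all mixed second derivatives of $\log\Phi$ across two different vectors vanish, and $\Phi=\prod_i\Phi_i(\lambda^i)$ with each $\Phi_i$ positive. Fixing the other vectors shows that each $\Phi_i$ is linear with nonnegative coefficients. Comparing coefficients proves the claim. ∎
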